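# On the Rate-Equivocation Region of the 3-Receiver Broadcast Channel with Degraded Message Sets and Partially Ordered Receivers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discrete memoryless 3-receiver broadcast channel (BC) with 3 degraded message sets is considered, where the third receiver decodes the common message and wiretaps the other two. The entire five-dimensional rate-equivocation region is determined whenever one pair of receivers is ordered by degradedness and another pair is ordered in the less noisy sense. In particular, the two legitimate receivers need not be comparable. The region is achieved by three-layer superposition coding. We then determine exactly which sets of degraded and less noisy relations guarantee that this single-letter region is optimal, both for the rate-equivocation region and for perfect secrecy. For every other set, we construct a channel on which coding over two letters does strictly better. These channels also show that the outer bound stated by Choo and Wong, for receiver 1 more capable than the wiretapper, can be violated. Moreover, the Chia–El Gamal lower bound for two legitimate receivers can be strictly below the secrecy capacity, even when the wiretapper is a degraded version of one receiver and less capable than the other.

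## I. Introduction

A signal that is broadcast to several users is also heard by users for whom part of it is not intended, so reliability and secrecy have to be studied together. Wyner [2] measured secrecy by the equivocation at a wiretapper and solved the degraded wiretap channel. Csiszár and Körner [3] solved the general 2-receiver BC with a common and a confidential message. Their result contains the capacity region with degraded message sets of Körner and Marton [4].

With two legitimate receivers, most exact results assume that the receivers are ordered. Bagherikaram *et al.* [5] treated the fully degraded channel. Ekrem and Ulukus [6] allowed degraded legitimate receivers that are less noisy than the wiretapper. Benammar and Piantanida [7, Theorem 8] solved the case where receiver 1 is less noisy than receiver 2 and the wiretapper is a degraded version of receiver 1. These results are for perfect secrecy, with no message sent to the wiretapper. Chia and El Gamal [8] gave inner bounds for one common and one confidential message, which are tight when both legitimate receivers are less noisy than the wiretapper. Channels with one legitimate receiver and two wiretappers were studied in [8] and [9].

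The 3-receiver BC with 3 degraded message sets is due to Nair and El Gamal [10]. Here $W_0$ is sent to all receivers, $W_1$ to receivers 1 and 2, and $W_2$ to receiver 1. Removing $W_1$ or $W_2$ gives the Type 1 or Type 2 model with 2 degraded message sets. Choo and Wong [1] made receiver 3 a wiretapper. They stated an inner bound to the rate-equivocation region, and an outer bound for the case where receiver 1 is more capable than receiver 3. Their exact result is for Type 2, with both legitimate receivers less noisy than the wiretapper.

In this paper we treat the model of [1] with all three messages and obtain the following.

1. We find the exact rate-equivocation region when one pair of receivers is degraded and another pair is less noisy, in any directions (Theorems 2 and 4). Receivers 1 and 2 may be incomparable. So may receivers 2 and 3.
2. We give a necessary and sufficient condition for a set of degraded and less noisy relations to guarantee that our single-letter region is optimal (Theorem 4).
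3. We give channels that violate the outer bound of [1, Theorem 2], and a channel on which the lower bound of [8, Theorem 1] is not tight (Corollary 2).

The achievability proof uses superposition coding, rate splitting and Wyner's randomization. The converse uses the sum identity of [3] and the replacement argument of Nair and Wang [11]. Its main step is an inequality that combines one degraded pair with one less noisy pair, as the converses in [6] and [7] do in special cases. Two-letter coding was used to disprove the optimality of single-letter regions without secrecy by Nair and Yazdanpanah [12], and recently for Marton's region by Huang *et al.* [13]. Our examples are verified analytically.

Section II describes the model and Section III states the results. The inner bound is proved in Section IV and the matching outer bounds in Section V. Section VI contains the counterexamples, and Section VII concludes.

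## II. The 3-Receiver BC with Degraded Message Sets

All alphabets are finite and logarithms are to base 2. We write $\mathbf X=(X_1,\dots,X_n)$, $\mathbf X^i=(X_1,\dots,X_i)$ and $\tilde{\mathbf X}^i=(X_i,\dots,X_n)$. The channel $p(y_1,y_2,y_3|x)$ is memoryless.

A $(2^{nR_0},2^{nR_1},2^{nR_2},n)$-code has independent uniform messages $W_j\in\{1,\dots,2^{nR_j}\}$, a stochastic encoder $p(\mathbf x|w_0,w_1,w_2)$, and three decoders. Receiver 1 estimates $(W_0,W_1,W_2)$, receiver 2 estimates $(W_0,W_1)$, and receiver 3 estimates $W_0$. Let $P_e^{(n)}$ be the probability that some estimate is wrong.

Every tuple $(R_0,R_1,R_{1e},R_2,R_{2e})$ below is nonnegative and satisfies $R_{1e}\le R_1$ and $R_{2e}\le R_2$. A tuple is *achievable* if there is a sequence of codes with $P_e^{(n)}\to0$ and

$$
\tfrac1nH(W_j|\mathbf Y_3)\ge R_{je}-o(1)\quad(j=1,2),\qquad \tfrac1nH(W_1,W_2|\mathbf Y_3)\ge R_{1e}+R_{2e}-o(1).
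$$

The *rate-equivocation region* $\mathcal C$ is the closure of the set of achievable tuples. The *secrecy capacity region* $\mathcal C_s$ is the set of $(R_0,R_1,R_2)$ with $(R_0,R_1,R_1,R_2,R_2)\in\mathcal C$. Thus perfect secrecy is meant in the normalized sense.

We use three comparisons between receivers.

- $Y_j\sqsupseteq Y_k$ means that $Y_k$ is a stochastically *degraded* version of $Y_j$.
- $Y_j\succeq Y_k$ means that $Y_j$ is *less noisy* than $Y_k$: $I(M;Y_j)\ge I(M;Y_k)$ whenever $M\to X\to(Y_j,Y_k)$.
- $Y_j$ is *more capable* than $Y_k$ if $I(X;Y_j)\ge I(X;Y_k)$ for every $p(x)$.

Each implies the next. Since $\mathcal C$ depends only on the marginals $p(y_k|x)$, any one degradedness relation may be assumed to be physical.

## III. Bounds to the Rate-Equivocation Region

### A. The Inner Bound and the Cases Where It Is Tight

For a distribution $p(u)p(v|u)p(t|v)p(x|t)$, put

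$$
\alpha=\min_{k=1,2,3}I(U;Y_k),\qquad \beta_1=I(V;Y_2|U),\qquad \beta_2=\min\{I(T;Y_1|U),\ \beta_1+I(T;Y_1|V)\}.
$$

Let $\mathcal R_A$ be the set of tuples that satisfy, for some such distribution,

$$
\begin{aligned}
R_0&\le\alpha,\\
R_0+R_1&\le\alpha+\beta_1,\\
R_0+R_1+R_2&\le\alpha+\beta_2,\\
R_{1e}&\le\beta_1-I(V;Y_3|U),\\
R_{1e}+R_{2e}&\le\beta_2-I(T;Y_3|U).
\end{aligned}\tag{1}
$$

Let $\mathcal R_B$ be the set of tuples with $R_{1e}=0$ that satisfy, for some such distribution,

$$
\begin{aligned}
R_0+R_1&\le\alpha,\\
R_0+R_1+R_2&\le\alpha+I(T;Y_1|U),\\
R_{2e}&\le I(T;Y_1|V)-I(T;Y_3|V).
\end{aligned}\tag{2}
$$

Put $\mathcal R=\mathcal R_A\cup\mathcal R_B$, and define $\mathcal R_s$ from $\mathcal R$ as $\mathcal C_s$ was defined from $\mathcal C$.

The bounds depend only on $p(x)$ and the nine entropies $H(Y_k|U)$, $H(Y_k|V)$, $H(Y_k|T)$. Apply Carathéodory's theorem to $U$, then to $V$ for each value of $U$, and then to $T$ for each value of $V$. This shows that it suffices to take

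$$
|\mathcal U|\le|\mathcal X|+9,\qquad |\mathcal V|\le|\mathcal U|(|\mathcal X|+6),\qquad |\mathcal T|\le|\mathcal V|(|\mathcal X|+3).
$$

In particular, $\mathcal R_A$ and $\mathcal R_B$ are compact.

**Theorem 1.** For every 3-receiver BC, $\mathcal R\subseteq\mathcal C$.

*Proof:* See Section IV. ∎

**Theorem 2.** We have $\mathcal C=\mathcal R$ under each of the following conditions:

- (C1) $Y_1\succeq Y_3$ and $Y_2\succeq Y_3$, and at least one of these holds with $\sqsupseteq$;
- (C2) $Y_1\succeq Y_2$ and $Y_1\succeq Y_3$, and at least one of these holds with $\sqsupseteq$;
- (C3) $Y_2\succeq Y_1$;
- (C4) $Y_3\succeq Y_1$;
- (C5) $Y_3\succeq Y_2$, together with at least one of $Y_3\sqsupseteq Y_2$, $Y_1\succeq Y_2$ and $Y_2\succeq Y_3$.

Under (C1) or (C2), $\mathcal C$ is given by (1) with $T=X$. If only $Y_3\succeq Y_2$ is assumed, then $\mathcal C_s=\mathcal R_s$.

*Proof:* See Section V. ∎

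The main cases are (C1) and (C2). Cases (C3) and (C4) amount to the 2-receiver theorems of [3] and [4], and (C5) is close to the two-wiretapper models of [8], [9]. They are included because the classification below needs them. The Type 1 and Type 2 regions are obtained by setting $R_1=0$ or $R_2=0$.

**Corollary 1.** Under (C1) or (C2), $\mathcal C_s$ consists of the nonnegative triples with $R_0\le\min\{I(U;Y_2),I(U;Y_3)\}$ and

$$
\begin{aligned}
R_1&\le I(V;Y_2|U)-I(V;Y_3|U),\\
R_1+R_2&\le I(V;Y_2|U)+I(X;Y_1|V)-I(X;Y_3|U),\\
R_1+R_2&\le I(X;Y_1|U)-I(X;Y_3|U)
\end{aligned}\tag{3}
$$

for some $p(u)p(v|u)p(x|v)$.

*Proof:* Put $R_{je}=R_j$ and $T=X$ in (1). The second and third inequalities of (1) become redundant. ∎

For $R_0=0$, case (C2) of the corollary gives the two-user region of [6] and the region of [7, Theorem 8]. Case (C1) requires no relation between $Y_1$ and $Y_2$.

### B. Necessity of the Ordering Conditions

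Let $\mathcal E$ be the closed convex hull of the nonnegative pairs $(R_1,R_2)$ that satisfy (3) for some $p(u)p(v|u)p(x|v)$.

Suppose that $Y_1$ is more capable than $Y_3$. Then every tuple in $\mathcal R$ has $(R_{1e},R_{2e})\in\mathcal E$. Indeed, $I(X;Y_1|T)\ge I(X;Y_3|T)$, so replacing $T$ by $X$ can only increase the equivocation bounds in (1) and (2). For (2), we then use (3) with $U=V$.

**Theorem 3.** For each of the following conditions there is a channel that satisfies it, has $Y_1$ more capable than $Y_3$, and has a point $(0,R_1,R_2)\in\mathcal C_s$ with $(R_1,R_2)\notin\mathcal E$:

- (N1) $Y_1\succeq Y_2\succeq Y_3$;
- (N2) $Y_1\sqsupseteq Y_3$, and $Y_2$ is more capable than $Y_3$;
- (N3) $Y_2\sqsupseteq Y_3$;
- (N4) $Y_1\sqsupseteq Y_2$, and $Y_2$ is more capable than $Y_3$.

For (N2) and (N3) one can take $R_2=0$. In addition, there is a channel satisfying

- (N5) $Y_3\succeq Y_2$

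for which $\mathcal C$ is not contained in the convex hull of $\mathcal R$.

*Proof:* See Section VI. ∎

An *order relation* is a statement $Y_j\succeq Y_k$ or $Y_j\sqsupseteq Y_k$ with $j\ne k$. We call it *reversed* if $j>k$.

**Theorem 4.** Let $\mathcal H$ be a set of order relations. Then $\mathcal C_s=\mathcal R_s$ for every channel satisfying $\mathcal H$ if and only if at least one of the following holds:

- (a) $\mathcal H$ contains a degradedness relation, and also a relation between a different pair of receivers;
- (b) $\mathcal H$ contains a reversed relation.

Further, $\mathcal C=\mathcal R$ for every channel satisfying $\mathcal H$ if and only if (a) or (b) holds and $\mathcal H\ne\{Y_3\succeq Y_2\}$.

*Proof:* Suppose that (b) holds. A reversed relation involving $Y_1$ gives (C3) or (C4). Otherwise $Y_3\succeq Y_2$, which suffices for $\mathcal C_s$. Any member of $\mathcal H$ other than $Y_3\succeq Y_2$ then gives (C5), since $Y_1\succeq Y_3$ implies $Y_1\succeq Y_2$.

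Suppose that (a) holds and (b) does not. Relations on the pairs $\{1,3\},\{2,3\}$ give (C1), and relations on $\{1,2\},\{1,3\}$ give (C2). Relations on $\{1,2\},\{2,3\}$ imply $Y_1\succeq Y_3$, and hence give (C1) or (C2).

If neither (a) nor (b) holds, then either $\mathcal H$ contains no degradedness relation or all its relations concern one pair. So $\mathcal H$ is implied by one of (N1)–(N4), and Theorem 3 gives a channel with $\mathcal C_s\ne\mathcal R_s$. Finally, (N5) deals with $\mathcal H=\{Y_3\succeq Y_2\}$. ∎

**Corollary 2.**

1. The outer bound of [1, Theorem 2] fails for some channels with $Y_1$ more capable than $Y_3$, and even for some with $Y_1\sqsupseteq Y_3$.
2. For one confidential message sent to $Y_1$ and $Y_2$, the lower bound of [8, Theorem 1] is strictly below the secrecy capacity on some channel satisfying (N2).

*Proof:* The bound in [1] is taken over auxiliaries with $U_1\to U_2\to X$. It includes the constraints

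$$
\begin{aligned}
R_{1e}&\le I(U_2;Y_2|U_1)-I(U_2;Y_3|U_1),\\
R_{2e}&\le I(X;Y_1|U_2)-I(X;Y_3|U_2),\\
R_{1e}+R_{2e}&\le I(X;Y_1|U_1)-I(X;Y_3|U_1).
\end{aligned}
$$

These imply $(R_{1e},R_{2e})\in\mathcal E$, so each of the channels for (N1)–(N4) violates the bound.

The rates in [8, Theorem 1] have the form $\min_{k=1,2}\{I(V_0,V_k;Y_k|Q)-I(V_0,V_k;Y_3|Q)\}$. Under (N2), this is at most $\min_{k=1,2}\{I(X;Y_k|Q)-I(X;Y_3|Q)\}$. Hence any such rate $R\ge0$ has $(R,0)\in\mathcal E$, with $U=Q$ and $V=X$. Theorem 3 gives an achievable rate above all of them. ∎

The second part is at odds with the optimality of indirect decoding for more capable legitimate receivers that is reported in [14]. Likewise, (N4) shows that "less noisy" cannot be replaced by "more capable" in [6, Theorem 1].

## IV. Inner Bound for the 3-Receiver BC with 3 Degraded Message Sets

### A. Proof of Achievability

Fix a distribution, a tuple satisfying (1), and $\epsilon\in(0,1)$. In this section a string *of rate* $r$ has $n(1-\epsilon)r$ bits. This applies to the messages too, and rounding is ignored. Put

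$$
r_0=\alpha,\quad r_1=\min\{\beta_1,\beta_2\},\quad r_2=\beta_2-r_1,\quad s_2=\min\{R_{2e},r_2\},\quad s_1=R_{1e}+R_{2e}-s_2 .
$$

Then

$$
r_1-s_1\ge I(V;Y_3|U),\qquad (r_1-s_1)+(r_2-s_2)\ge I(T;Y_3|U),\tag{4}
$$

$$
R_0+(R_1-R_{1e})+s_1\le r_0+r_1.\tag{5}
$$

The second inequality of (4) is the last line of (1). If $s_2=r_2$, it implies the first, and (5) follows from the third line of (1). If $s_2=R_{2e}$, then $s_1=R_{1e}$. In that case the first inequality of (4) follows from the last two lines of (1), and (5) follows from the second and third lines.

*Codebook generation:* Let $J_0,J_1,J_2$ be strings of rates $r_0,r_1,r_2$. Generate a random superposition codebook $\mathsf C$ with words $\mathbf U(j_0)$, $\mathbf V(j_0,j_1)$ and $\mathbf T(j_0,j_1,j_2)$, using $p(u)$, $p(v|u)$ and $p(t|v)$.

*Encoding:* Let $W_j^s$ be a substring of $W_j$ of rate $R_{je}$, for $j=1,2$. Fill the strings $J_0,J_1,J_2$ as follows.

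1. Place $W_0$ in $J_0$.
2. Place a part of $W_2^s$ of rate $s_2$ in $J_2$. Place the rest of $W_2^s$ and all of $W_1^s$ in $J_1$.
3. Place the rest of $W_1$ in free positions of $J_0$ and $J_1$. This is possible by (5).
4. Place the rest of $W_2$ in any free positions. This is possible by the third line of (1).
5. Fill the remaining positions with independent fair bits.

The input is obtained by passing $\mathbf T(J_0,J_1,J_2)$ through $p(x|t)$.

*Decoding:* We use the standard analysis of superposition coding [15, Ch. 5]. A receiver $Y$ decodes $J_0$ if $r_0\le I(U;Y)$. Given $J_0$, it decodes $J_1$ if $r_1\le I(V;Y|U)$, and it decodes $(J_1,J_2)$ if

$$
r_1+r_2\le I(T;Y|U),\qquad r_2\le I(T;Y|V).\tag{6}
$$

The factor $1-\epsilon$ makes every nontrivial inequality strict. So receiver 3 finds $J_0$, receiver 2 finds $(J_0,J_1)$, and receiver 1 finds all three strings, with vanishing average error probability.

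### B. Equivocation Calculation

Put $k_1=\min\{r_1-s_1,I(T;Y_3|U)\}$ and $k_2=I(T;Y_3|U)-k_1$. By (4), $k_2\le r_2-s_2$ and $k_2\le I(T;Y_3|V)$. Let $K$ consist of substrings of $J_1$ and $J_2$ of rates $k_1$ and $k_2$ that avoid $W_1^s$ and $W_2^s$. Let $L$ be the rest of $(J_1,J_2)$.

Given $(J_0,L)$, the words indexed by $K$ form a superposition code whose rates satisfy (6) for $Y_3$. Fano's inequality gives $H(K|J_0,L,\mathbf Y_3,\mathsf C)=o(n)$. Also,

$$
I(K,L;\mathbf Y_3|J_0,\mathsf C)\le nH(Y_3|U)-nH(Y_3|T)=n(k_1+k_2).
$$

Subtracting $I(K;\mathbf Y_3|J_0,L,\mathsf C)=n(1-\epsilon)(k_1+k_2)-o(n)$, and using the independence of $L$ and $J_0$, we get

$$
I(W_1^s,W_2^s;\mathbf Y_3|\mathsf C)\le I(L;\mathbf Y_3|J_0,\mathsf C)\le n\epsilon\log|\mathcal X|+o(n).
$$

By Markov's inequality, some codebook has error probability and leakage at most three times their averages. The equivocation of a message is at least that of its substring. So all three equivocation conditions hold up to $O(\epsilon)$, and letting $\epsilon\to0$ gives $\mathcal R_A\subseteq\mathcal C$.

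For $\mathcal R_B$, take $r_0=\alpha$, $r_1=I(V;Y_1|U)$ and $r_2=I(T;Y_1|V)$. Place $(W_0,W_1)$ in $J_0$, place $W_2^s$ in $J_2$, and place the rest of $W_2$ in any free positions. All receivers decode $J_0$, and receiver 1 decodes everything. By (2), $J_2$ has a substring $K$ of rate $I(T;Y_3|V)$ that avoids $W_2^s$. The calculation above, now conditioned on $(J_0,J_1)$, bounds the leakage of $W_2^s$. This proves Theorem 1. ∎

## V. Outer Bounds for the 3-Receiver BC with Degraded Message Sets

Let $G$ be uniform on $\{1,\dots,n\}$ and independent of all else. Write $X=X_G$ and $Y_k=Y_{k,G}$. For outputs $P,Q$ of a memoryless channel, and a random variable $M$ that is conditionally independent of the outputs given $\mathbf X$, define

$$
[M;P,Q]\triangleq(G,M,\mathbf P^{G-1},\tilde{\mathbf Q}^{G+1}).
$$

The symbol $\emptyset$ in place of $P$ or $Q$ means that the corresponding sequence is omitted. These variables are conditionally independent of $(Y_1,Y_2,Y_3)$ given $X$.

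**Lemma 1.**

(a) For $\Omega=[M;P,Q]$,

$$
\tfrac1nH(\mathbf P|M)-H(P|\Omega)=\tfrac1nH(\mathbf Q|M)-H(Q|\Omega)\ge0 .
$$

(b) Let $P\succeq Q$, let $\mathcal I$ be a set of positions, and let $(L,L')\to X_{\mathcal I}\to(P_{\mathcal I},Q_{\mathcal I})$. Then $I(L;P_{\mathcal I}|L')\ge I(L;Q_{\mathcal I}|L')$.

(c) Let $P\succeq Q$ and $P'\succeq Q'$, where at least one of these holds with $\sqsupseteq$. Then, for $\Omega=[M;P,Y_2]$ and $\Omega'=[M;Q,Y_2]$,

$$
H(P'|\Omega)-H(Q'|\Omega)\le H(P'|\Omega')-H(Q'|\Omega').
$$

*Proof:* (a) After multiplication by $n$, the two sides are $\sum_iI(\tilde{\mathbf Q}^{i+1};P_i|M,\mathbf P^{i-1})$ and $\sum_iI(\mathbf P^{i-1};Q_i|M,\tilde{\mathbf Q}^{i+1})$. These are equal by the sum identity [3, Lemma 7].

(b) As in [11], replace $P_i$ by $Q_i$ one position at a time. Conditionally on $L'$ and the outputs at the other positions of $\mathcal I$, we have $L\to X_i\to(P_i,Q_i)$ with the original channel law. So no replacement increases the mutual information.

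(c) Fix $G=i$ and put $M'=(M,\tilde{\mathbf Y}_2^{i+1})$. The right side minus the left side is

$$
I(\mathbf P^{i-1};P'_i|M')-I(\mathbf P^{i-1};Q'_i|M')-I(\mathbf Q^{i-1};P'_i|M')+I(\mathbf Q^{i-1};Q'_i|M').
$$

Each term depends only on the marginal channels, so we may take the degradation to be physical. If $X\to P'\to Q'$, the expression equals

$$
I(P'_i;\mathbf P^{i-1}|M',Q'_i)-I(P'_i;\mathbf Q^{i-1}|M',Q'_i).
$$

If $X\to P\to Q$, it equals

$$
I(\mathbf P^{i-1};P'_i|M',\mathbf Q^{i-1})-I(\mathbf P^{i-1};Q'_i|M',\mathbf Q^{i-1}).
$$

Both are nonnegative by (b), with $\mathcal I=\{1,\dots,i-1\}$ and $\mathcal I=\{i\}$ respectively. ∎

Now take a sequence of codes for an achievable tuple. Put $x_k=H(Y_k|X)$ and

$$
a_k=\tfrac1nH(\mathbf Y_k|W_0),\qquad b_k=\tfrac1nH(\mathbf Y_k|W_0W_1),\qquad c_k=\tfrac1nH(\mathbf Y_k|W_0W_1W_2).
$$

We omit $o(1)$ terms from bounds on rates. This is harmless, because the cardinality bounds allow us to pass to a convergent subsequence of single-letter distributions. Fano's inequality gives

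$$
R_0\le H(Y_k)-a_k\quad(k=1,2,3),\qquad R_0+R_1\le H(Y_k)-b_k\quad(k=1,2),\tag{7}
$$

$$
R_1\le a_2-b_2,\qquad R_2\le b_1-c_1,\qquad R_1+R_2\le a_1-c_1.\tag{8}
$$

Since receiver 3 decodes $W_0$, we have $H(W_1|\mathbf Y_3)\le nR_1-I(W_1;\mathbf Y_3|W_0)+o(n)$, and similarly for $(W_1,W_2)$. Thus

$$
R_{1e}\le R_1-(a_3-b_3),\qquad R_{1e}+R_{2e}\le R_1+R_2-(a_3-c_3).\tag{9}
$$

### A. Proof under (C1) and (C2)

Take $T=X$, and put

$$
\sigma=\min\{a_1,\ a_2-b_2+b_1\}-x_1,\qquad \Omega=[W_0W_1;Y_1,Y_2],\qquad\Omega'=[W_0W_1;Y_3,Y_2].
$$

We shall find $U\to V\to X$ and $\Delta\ge0$ such that

$$
R_0\le\alpha-\Delta,\qquad a_3=H(Y_3|U)+\Delta,\qquad a_2\le H(Y_2|U)+\Delta,\tag{10}
$$

$$
\begin{gathered}
b_2\ge H(Y_2|V),\qquad b_1-b_2\le H(Y_1|V)-H(Y_2|V),\\
b_2-b_3\ge H(Y_2|V)-H(Y_3|V),
\end{gathered}\tag{11}
$$

$$
\sigma\le\beta_2+\Delta.\tag{12}
$$

These relations imply (1). Indeed, $Y_1\succeq Y_3$ and Lemma 1(b) with $L=\mathbf X$ give $c_1-x_1\ge c_3-x_3\ge0$. Then (8) and (9) yield

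$$
\begin{aligned}
R_1&\le a_2-b_2\le\beta_1+\Delta,\\
R_1+R_2&\le\sigma-(c_1-x_1)\le\beta_2+\Delta,\\
R_{1e}&\le(a_2-a_3)-(b_2-b_3)\le\beta_1-I(V;Y_3|U),\\
R_{1e}+R_{2e}&\le\sigma-(c_1-x_1)+(c_3-x_3)-(a_3-x_3)\le\beta_2-I(X;Y_3|U).
\end{aligned}
$$

It remains to add $R_0\le\alpha-\Delta$ to the first two lines.

*Condition (C1).* Take $V=\Omega$ and $\Delta=0$. If $Y_1\sqsupseteq Y_3$, take $U=[W_0;Y_3,\emptyset]$. Otherwise $Y_2\sqsupseteq Y_3$, and we take $U=[W_0;\emptyset,Y_3]$. With physical degradation, $U$ is obtained from $V$ using independent noise. Hence $U\to V\to X$.

Expand each $a_k$ by the chain rule, forwards in the first case and backwards in the second. This gives $a_3=H(Y_3|U)$. By Lemma 1(b) with $L=Y_{k,i}$, it also gives $a_k\le H(Y_k|U)$ for $k=1,2$. Since $\alpha=I(U;Y_3)$, (10) follows from (7).

The first two relations in (11) follow from Lemma 1(a). For the third, Lemma 1(a) and Lemma 1(c) with $(P,Q,P',Q')=(Y_1,Y_3,Y_2,Y_3)$ give

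$$
b_2-b_3=H(Y_2|\Omega')-H(Y_3|\Omega')\ge H(Y_2|V)-H(Y_3|V).
$$

Finally, $a_1-x_1\le I(X;Y_1|U)$ and $a_2-b_2+b_1-x_1\le\beta_1+I(X;Y_1|V)$. This is (12).

*Condition (C2).* Take $U=[W_0;Y_3,Y_2]$ and $V=\Omega'$. By Lemma 1(a), there is $\Delta\ge0$ with $a_k=H(Y_k|U)+\Delta$ for $k=2,3$. The minimum in $\alpha$ is attained at $k=2$ or $k=3$, so (7) gives (10).

The first and third relations in (11) follow from Lemma 1(a). For the second, Lemma 1(a) and Lemma 1(c) with $(P,Q,P',Q')=(Y_1,Y_3,Y_1,Y_2)$ give

$$
b_1-b_2=H(Y_1|\Omega)-H(Y_2|\Omega)\le H(Y_1|V)-H(Y_2|V).
$$

Since $Y_1\succeq Y_2$, we have $\beta_2=\beta_1+I(X;Y_1|V)$. So (12) follows from (10) and (11).

### B. Proof under (C3) and (C4)

*Condition (C3).* Take $U=[W_0;Y_1,Y_3]$ and $V=T=[W_0W_1W_2;Y_1,Y_3]$. By Lemma 1(a), $a_k=H(Y_k|U)+\Delta$ for $k=1,3$, with $\Delta\ge0$. The minimum in $\alpha$ is attained at $k=1$ or $k=3$, and $\beta_2=I(T;Y_1|U)\le\beta_1$. From (7)–(9) and Lemma 1(a),

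$$
R_0\le\alpha-\Delta,\qquad R_1+R_2\le\beta_2+\Delta,
$$

$$
R_{1e}+R_{2e}\le(a_1-a_3)-(c_1-c_3)=\beta_2-I(T;Y_3|U).
$$

These imply (1).

*Condition (C4).* Lemma 1(b) gives $a_1-c_1\le a_3-c_3$, so $R_{1e}=R_{2e}=0$. Take $U=[W_0W_1;Y_1,Y_2]$ and $V=T=X$. Then $b_k=H(Y_k|U)+\Delta$ for $k=1,2$, with $\Delta\ge0$, and the minimum in $\alpha$ is attained at one of these $k$. Hence $R_0+R_1\le\alpha-\Delta$ and $R_2\le b_1-x_1=I(X;Y_1|U)+\Delta$. These imply (2).

### C. Proof for $Y_3$ Less Noisy than $Y_2$

Take $V=[W_0W_1;Y_1,Y_3]$ and $T=(V,W_2)$. By Lemma 1(b), $a_2-b_2\le a_3-b_3$, and the second bound in (7) also holds for $k=3$. So (8), (9) and Lemma 1(a) give $R_{1e}=0$, $c_1\ge H(Y_1|T)$ and

$$
R_{2e}\le(b_1-b_3)-(c_1-c_3)=I(T;Y_1|V)-I(T;Y_3|V).\tag{13}
$$

To obtain (2), it suffices to find $U\to V\to T\to X$ and $\Delta\ge0$ with $b_1=H(Y_1|U)+\Delta$ and $R_0+R_1\le\alpha-\Delta$. Indeed, (8) then gives $R_2\le I(T;Y_1|U)+\Delta$.

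- If $Y_3\sqsupseteq Y_2$, take $U=[W_0W_1;Y_1,Y_2]$. Physical degradation gives the Markov chain. Lemma 1(a) gives $b_k=H(Y_k|U)+\Delta$ for $k=1,2$.
- If $Y_1\succeq Y_2$, take $U=[W_0W_1;Y_1,\emptyset]$ and $\Delta=0$. Then $b_1=H(Y_1|U)$, and Lemma 1(b) gives $b_k\ge H(Y_k|U)$ for $k=2$.
- If $Y_2\succeq Y_3$, take $U=V$. Lemma 1(a) gives $b_k=H(Y_k|U)+\Delta$ for $k=1,3$.

In each case the minimum in $\alpha$ is attained at one of the listed values of $k$. So (7) completes the proof under (C5).

Now assume only $Y_3\succeq Y_2$, and take $U=V$. Then $b_1\ge H(Y_1|V)$. The backward chain rule and Lemma 1(b) give

$$
b_2\ge H\big(Y_2\,\big|\,[W_0W_1;\emptyset,Y_3]\big)\ge H(Y_2|V).
$$

Thus $R_0+R_1\le\alpha$. Together with (13), this shows that $(R_0,R_1,0,R_{2e},R_{2e})\in\mathcal R_B$. This conclusion and $R_{1e}=0$ extend to the closure $\mathcal C$, so $\mathcal C_s\subseteq\mathcal R_s$. With Theorem 1, this proves Theorem 2. ∎

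## VI. Channels on Which Two-Letter Coding Is Strictly Better

In this section boldface denotes two channel uses. By Theorem 1 for the two-fold channel, half of any tuple in its region $\mathcal R$ belongs to $\mathcal C$.

One special case is used twice. Suppose that $Y_1\succeq Y_2$ and that $Y_1$ is more capable than $Y_3$. Take $U$ constant and $T=\mathbf X$ in (1). Then, for any $p(v,\mathbf x)$, the point $(0,R_1,R_2)$ with

$$
2R_1=I(V;\mathbf Y_2)-I(V;\mathbf Y_3),\qquad 2R_2=I(\mathbf X;\mathbf Y_1|V)-I(\mathbf X;\mathbf Y_3|V)\tag{14}
$$

lies in $\mathcal C_s$, provided that $R_1\ge0$. Here $R_2\ge0$ by Lemma 1(a), and the minimum in $\beta_2$ is its second term by Lemma 1(b).

We write $q_1P_1\oplus q_2P_2\oplus\cdots$ for the channel that uses $P_j$ with probability $q_j$ and reveals $j$. With the remaining probability it outputs an erasure. Its mutual information is the corresponding weighted sum.

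Let $B_\theta$ be the binary symmetric channel on $\{\pm1\}$ with crossover probability $(1-\sqrt\theta)/2$. For the channel $\bigoplus_jq_jB_{\theta_j}$, define the *moments* $\mu_k=\sum_jq_j\theta_j^k$ and their generating function

$$
\mu(z)=\sum_{k\ge1}\mu_kz^{k-1}=\sum_j\frac{q_j\theta_j}{1-\theta_jz}.
$$

Put $\gamma_k=(\log e)/(2k(2k-1))$, so that $\sum_k\gamma_k=1$. A $\pm1$ variable of mean $m$ has entropy $1-\sum_k\gamma_km^{2k}$. This gives two facts.

- An input of mean $m$ has mutual information $\sum_k\gamma_k\mu_k(1-m^{2k})$, whose second derivative in $m$ is $-\mu(m^2)\log e$. If two channels have $\mu(z)\ge\nu(z)$ on $[0,1)$, the difference of their mutual informations is concave. By Jensen's inequality, the first is then less noisy than the second (cf. [16]).
- If independent uniform bits $S,S'$ pass through channels with moments $\mu_k,\mu'_k$, then the two outputs carry information $\sum_k\gamma_k\mu_k\mu'_k$ about the product $SS'$.

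### A. The Channel for (N1)

Let $X=(S,S')\in\{\pm1\}^2$ and

$$
Y_1=\tfrac12B_{1/4}(S)\oplus\tfrac14B_1(S'),\qquad Y_3=\tfrac16B_{1/2}(S)\oplus\tfrac12B_{1/2}(S'),\qquad Y_2=\tfrac12Y_1\oplus\tfrac12Y_3 .
$$

On $[0,1)$ we have $\frac1{2(4-z)}\ge\frac1{6(2-z)}$ and $\frac1{4(1-z)}\ge\frac1{2(2-z)}$. So $I(X;Y_1)-I(X;Y_3)$ is a sum of even concave functions of $\mathbb ES$ and $\mathbb ES'$. Hence $Y_1\succeq Y_2\succeq Y_3$, and this difference attains its maximum $C^*$ at the uniform input.

Add the first two lines of (3) and use $2I(V;Y_2|U)=I(V;Y_1|U)+I(V;Y_3|U)$. This shows that $2R_1+R_2\le C^*$ on $\mathcal E$.

In (14), take independent uniform inputs and $V=S_1S_2'$. The differences between the moments of $Y_1$ and $Y_3$, for the two bits, are

$$
\eta_k=\tfrac12\,4^{-k}-\tfrac16\,2^{-k},\qquad \eta'_k=\tfrac14-\tfrac12\,2^{-k}.
$$

The moments of $Y_2$ are the averages of those of $Y_1$ and $Y_3$. Therefore

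$$
2R_1+R_2=C^*+\tfrac12\big[2I(V;\mathbf Y_2)-I(V;\mathbf Y_1)-I(V;\mathbf Y_3)\big]=C^*-\tfrac14\sum_k\gamma_k\eta_k\eta'_k .
$$

We have $\eta'_1=0$, and $\eta_k<0<\eta'_k$ for $k\ge2$. So $2R_1+R_2>C^*$. Also $R_1\ge0$, since $Y_2\succeq Y_3$. ∎

### B. The Channels for (N2) and (N3)

Let $\Pi$ be a random permutation of $\{1,2,3\}$. For $s\in[0,1]$, define

$$
w_s=(1-s)\tfrac16(1,2,3)+s\,\tfrac19(1,2,6),\qquad \Gamma_s(y|\pi)=w_s(\pi(y)).
$$

For $\Pi\sim p$, the mutual information across $\Gamma_s$ is $I_s(p)=\kappa_s-d_s(p)$. Here $\kappa_s=\log3-H(w_s)$, and $d_s(p)$ is the divergence of the output distribution from the uniform one. It vanishes for uniform $p$.

**Lemma 2.** There are $\tau\in(0,\frac12]$, $\Lambda<\infty$, and distributions $P_+,P_-$ of $(\Pi_1,\Pi_2)$ with the following properties.

(a) For every $p$, $\tau I_1\le I_\tau$ and $\tau I_\tau\le I_1$.

(b) For every $p$, $d_\tau\le d_0+\tau d_1$ and $d_1\le\Lambda(d_0+d_\tau)$.

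(c) Both $P_\pm$ have uniform marginals, and their average is uniform. Let $j^\pm_{ab}$ be the mutual information between the outputs of $\Gamma_a$ on $\Pi_1$ and $\Gamma_b$ on $\Pi_2$ under $P_\pm$. Then $j^\pm_{0\tau}=j^\pm_{\tau0}=j^\pm_{11}=0$ and $j^\pm_{\tau\tau}>0$.

*Proof:* (a) The rows of $\Gamma_s$ are positive and distinct. By convexity,

$$
I_s(p)\le\sum_{\pi,\pi'}p(\pi)p(\pi')D\big(\Gamma_s(\cdot|\pi)\,\|\,\Gamma_s(\cdot|\pi')\big).
$$

By Pinsker's inequality and the triangle inequality,

$$
I_s(p)\ge\tfrac18\sum_{\pi,\pi'}p(\pi)p(\pi')\,\|\Gamma_s(\cdot|\pi)-\Gamma_s(\cdot|\pi')\|_1^2 .
$$

By compactness, $I_s(p)$ lies between two positive multiples of $1-\sum_\pi p(\pi)^2$, uniformly in $s$. So (a) holds for all small $\tau>0$. Fix such a $\tau$.

(b) The first inequality is the convexity of divergence. For the second, let $q_s$ be the output distribution minus the uniform distribution. Then $\tau q_1=q_\tau-(1-\tau)q_0$. By Pinsker's inequality and the $\chi^2$ bound, $d_s$ lies between two fixed positive multiples of $\|q_s\|_2^2$. The claim follows.

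(c) The vectors $(1,1,1)$, $w_0$, $w_\tau$ form a basis of $\mathbb R^3$. Let $\Psi$ be the bilinear form that is diagonal in this basis, with values $0$, $-1$, $(1-\tau)^2$. Then $\Psi(w_0,w_\tau)=\Psi(w_\tau,w_0)=0$. Also $\Psi(w_1,w_1)=0$, because $\tau w_1=w_\tau-(1-\tau)w_0$. (This pattern of three zeros is modelled on Hardy's paradox [17].)

The matrix $(\Psi_{il})$ in the standard basis has zero row and column sums. For small $\xi>0$, put

$$
P_\pm(\pi,\pi')=\tfrac1{36}\Big(1\pm\xi\sum_{z=1}^3\Psi_{\pi(z)\pi'(z)}\Big).
$$

These distributions have uniform marginals and uniform average. For uniform $\Pi$, the expectation $\mathbb E[\mathbf 1\{\Pi(z)=i\}\,w_a(\Pi(y))]$ equals $w_a(i)/3$ if $z=y$, and $(1-w_a(i))/6$ otherwise. The terms that are constant in $i$ are annihilated by $\Psi$. So the two outputs have distribution

$$
\tfrac19\pm\tfrac\xi4\,\Psi(w_a,w_b)\big(\mathbf 1\{y=y'\}-\tfrac13\big).
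$$

They are independent exactly when $\Psi(w_a,w_b)=0$. ∎

Put $r=\kappa_1-\tau\kappa_\tau\ge0$ and $g=\tau^2j^+_{\tau\tau}/2>0$. Choose $\delta\in(0,\frac12]$ so small that

$$
\delta(1+\delta)<g,\qquad C'\triangleq r+g-\delta\kappa_0>0 .
$$

Let $X=(\Pi,X')$, and let $Y'$ be the output of a separate channel of capacity $C'$ with input $X'$. Define

$$
Y_1=\big(\tau\Gamma_\tau\oplus\delta\Gamma_0,\ Y'\big),\qquad Y_2=\Gamma_1,\qquad Y_3=\tau\Gamma_\tau .
$$

Then $Y_1\sqsupseteq Y_3$, and $Y_2$ is more capable than $Y_3$ by Lemma 2(a).

*Single-letter bound.* Both legitimate receivers are more capable than $Y_3$. So the first and third lines of (3) imply

$$
R_1\le\min_{k=1,2}\{I(X;Y_k|U)-I(X;Y_3|U)\}.\tag{15}
$$

Let $\bar d$ be the average of $d_0$ over the conditional distributions of $\Pi$ given $U$. The term $k=1$ is at most $C'+\delta(\kappa_0-\bar d)=r+g-\delta\bar d$. By Lemma 2(b), $I_1-\tau I_\tau=r-d_1+\tau d_\tau\le r+d_0$, so the term $k=2$ is at most $r+\bar d$. Eliminating $\bar d$, we find that on $\mathcal E$,

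$$
R_1\le r+g-\frac{\delta g}{1+\delta}.\tag{16}
$$

*Two-letter code.* Take $(\Pi_1,\Pi_2)\sim P_+$. Independently, take $X'_1,X'_2$ independent and capacity-achieving. For a memoryless channel,

$$
I(\mathbf X;\mathbf Y_k)=I(X_1;Y_{k,1})+I(X_2;Y_{k,2})-I(Y_{k,1};Y_{k,2}).
$$

Hence Lemma 2(c) gives

$$
I(\mathbf X;\mathbf Y_2)-I(\mathbf X;\mathbf Y_3)=2(r+g),\qquad I(\mathbf X;\mathbf Y_1)-I(\mathbf X;\mathbf Y_3)=2(r+g)-\delta^2j^+_{00}.
$$

Use (1) with $U$ constant and $V=T=\mathbf X$. Since $j_{00}^+\le\log3<2$, we get $(0,\,r+g-\delta^2,\,0)\in\mathcal C_s$. This violates (16) and proves the claim for (N2).

Both (15) and the two-letter rate are symmetric in receivers 1 and 2. Exchanging these receivers proves the claim for (N3). ∎

### C. The Channel for (N4)

Let $j_{ab}=(j^+_{ab}+j^-_{ab})/2$. Choose $0<\delta<\min\{\frac14,\ j_{\tau\tau}/24\}$ and a positive integer $N\ge\Lambda/\delta$, and put $\ell=N\log3$. Let $X=(\Pi,\Theta)$, where $\Theta=(\Theta(1),\dots,\Theta(N))\in\mathbb Z_3^N$. Let $O$ be the output of $\Gamma_1$ on $\Pi$, read modulo 3. Define

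$$
Y_1=\big(\Theta,\ \tfrac12\Gamma_\tau\oplus2\delta\Gamma_0\big),\qquad Y_2=\big(\Theta,\ \tfrac12\Gamma_\tau\oplus\delta\Gamma_0\big),\qquad Y_3=\bigoplus_{l=1}^N\frac{\tau}{2N}\big(O+\Theta(l)\big).
$$

Clearly $Y_1\sqsupseteq Y_2$. In this subsection, a bar denotes the average over the conditional distributions of $\Pi$ given $\Theta$. By Lemma 2(a),

$$
I(X;Y_3)\le H(\Theta)+\tfrac\tau2\bar I_1\le H(\Theta)+\tfrac12\bar I_\tau\le I(X;Y_2).
$$

So $Y_2$, and hence $Y_1$, is more capable than $Y_3$.

*Single-letter bound.* Write $I(X;Y_k)=C_k-D_k$, where $C_k$ is the value at the uniform input. Then

$$
D_2=\ell-H(\Theta)+\tfrac12\bar d_\tau+\delta\bar d_0,\qquad D_1=D_2+\delta\bar d_0,
$$

$$
D_3=\frac\tau{2N}\sum_l\big[\log3-H(O+\Theta(l))\big].
$$

We bound $D_3$ from both sides. First, $\sum_lH(O+\Theta(l))\ge H(\Theta|O)\ge H(\Theta)-\bar d_1$. By Lemma 2(b) and the choice of $N$,

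$$
D_3\le\frac\tau{2N}\big(\ell-H(\Theta)+\bar d_1\big)\le D_2.\tag{17}
$$

Second, $H(O+\Theta(l))\le H(\Theta)+\log3-\bar d_1$, so $D_3\ge\frac\tau2\bar d_1-H(\Theta)$. By Lemma 2(b),

$$
D_2-D_3\le\ell+\tfrac12(\bar d_\tau-\tau\bar d_1)+\delta\bar d_0\le\ell+\bar d_0=\ell+(D_1-D_2)/\delta.\tag{18}
$$

Let superscripts $U$ and $V$ denote averages over the conditional input distributions. Then $I(V;Y_k|U)=D_k^V-D_k^U$, and the first two lines of (3) read

$$
R_1\le(D_2-D_3)^V-(D_2-D_3)^U,
$$

$$
R_1+R_2\le C_1-C_3-(D_1-D_2)^V-(D_2-D_3)^U .
$$

By (17) and (18), every point of $\mathcal E$ satisfies

$$
\delta R_1+(R_1+R_2)\le C_1-C_3+\delta\ell.\tag{19}
$$

*Two-letter code.* Draw a fair sign, and draw $(\Pi_1,\Pi_2)$ from the corresponding $P_\pm$. Independently, let $\Theta_1,\Theta_2$ be independent and uniform. The two inputs are then independent and uniform. Let $V$ consist of the sign, $\Theta_1$ and $\Theta_2$. Lemma 2(c) gives $I(V;\mathbf Y_3)=0$ and

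$$
I(V;\mathbf Y_2)=2\ell+\tfrac14j_{\tau\tau}+\delta^2j_{00},\qquad I(V;\mathbf Y_1)=2\ell+\tfrac14j_{\tau\tau}+4\delta^2j_{00}.
$$

The point (14) therefore has

$$
R_1\ge\ell+\tfrac18j_{\tau\tau},\qquad R_1+R_2=C_1-C_3-\tfrac32\delta^2j_{00}\ge C_1-C_3-3\delta^2 .
$$

It violates (19), because $\delta j_{\tau\tau}/8>3\delta^2$. ∎

### D. The Channel for (N5)

By partial fractions, there are real numbers $f_j$ such that

$$
F(z)\triangleq\frac{(1-z)^6}{\prod_{j=7}^{13}(1-z/j)}=\sum_{j=7}^{13}\frac{f_j}{j-z}=\sum_{k\ge1}F_kz^{k-1},\qquad F_k=\sum_jf_jj^{-k}.
$$

On $[0,1)$ we have $0\le F(z)\le1/(1-z)$. So the functions

$$
\sum_k\gamma_kF_k(1-m^{2k})\quad\text{and}\quad\sum_k\gamma_k(1-F_k)(1-m^{2k})
$$

are concave on $[-1,1]$. They vanish at $m=\pm1$, so they are nonnegative. In particular, $\sum_k\gamma_kF_k\le1$. Also $F_2=-6+\sum_{j=7}^{13}1/j\le-5$. Hence

$$
\sum_k\gamma_kF_k(F_k-2)\ge25\gamma_2-2>\tfrac12.\tag{20}
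$$

Choose $\epsilon>0$ with $\epsilon(2+4\sum_j|f_j|)\le1$. Put $\lambda=\epsilon^2/2$, and choose an integer $\ell\ge(1+\lambda)/(2\lambda)$. For $i=0,1,2$, let $A_i$ denote the collection of branches

$$
A_i=\bigoplus_j\epsilon\,(2|f_j|-if_j)\,B_{1/j}.
$$

The input is $X=(S,\Theta,X')$, where $S,\Theta\in\{\pm1\}$ and $X'\in\{0,1\}^\ell$. Let $E$ equal $X'$ with probability $1/(1+\lambda)$, and be an erasure otherwise. Define

$$
\begin{aligned}
Y_1&=(X',Z_1), & Z_1&=A_1(S)\oplus2\epsilon B_1(S\Theta),\\
Y_2&=(E,Z_2), & Z_2&=A_0(S),\\
Y_3&=(X',\Theta,Z_3), & Z_3&=A_2(S)\oplus2\epsilon B_1(S).
\end{aligned}
$$

Let $\mu_k$ be the moments of $Z_2$, and let $C^\circ=\sum_k\gamma_k\mu_k$ be its capacity. The moments of $Z_3$ are $\nu_k=\mu_k+2\epsilon(1-F_k)$. Thus $Z_3\succeq Z_2$, and conditioning on $X'$ gives $Y_3\succeq Y_2$.

The moments of $A_1$ are $\mu_k-\epsilon F_k$. Given $\Theta$, the output $Z_1$ is a channel from $S$ with moments $\nu_k+\epsilon F_k$, and so it is less noisy than $Z_3$.

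For a random variable $M$, put

$$
\Phi(M)=\epsilon\,\mathbb E\sum_k\gamma_kF_k\big(1-(\mathbb E[S|M])^{2k}\big).
$$

This is nonnegative. By concavity, it does not increase when $M$ is refined.

*Single-letter bound.* Every tuple in $\mathcal R$ satisfies

$$
\begin{gathered}
R_0\le I(U;Y_2),\qquad R_0+R_2\le I(U;Y_2)+I(X;Y_1|U),\\
R_{2e}\le I(T;Y_1|V)-I(T;Y_3|V)
\end{gathered}
$$

for some $U\to V\to T\to X$. For $\mathcal R_B$ this is immediate. For $\mathcal R_A$, use $V$ in the role of $U$ and note that $\beta_1\le I(V;Y_3|U)$. We may assume that $U$ is a function of $V$.

Put $U'=(U,X')$ and $V'=(V,X',\Theta)$. Giving $\Theta$ to receiver 1 yields

$$
R_{2e}\le I(T;Z_1|V')-I(T;Z_3|V')=\Phi(V')-\Phi(T,V')\le\Phi(U').
$$

Since $I(U';Z_2)\le1$, we also have

$$
(1+\lambda)I(U;Y_2)\le I(U;X')+I(U';Z_2)+\lambda .
$$

The branch $B_1(S\Theta)$ contributes at most $2\epsilon$, so

$$
I(X;Y_1|U)\le H(X'|U)+I(S;Z_2|U')-\Phi(U')+2\epsilon .
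$$

Adding these three bounds shows that, on the convex hull of $\mathcal R$,

$$
(1+\lambda)R_0+R_2+R_{2e}\le\ell+C^\circ+2\epsilon+\lambda.\tag{21}
$$

*Two-letter code.* Take independent uniform inputs, and use (2) with

$$
U=(X'_1,X'_2,S_1S_2),\qquad V=(U,\Theta_1,\Theta_2),\qquad T=\mathbf X .
$$

By the choice of $\ell$, $I(U;\mathbf Y_2)\le2\ell/(1+\lambda)+1\le2\ell$. Hence $\alpha=I(U;\mathbf Y_2)$. The bits $S_i\Theta_i$ are independent of $(S_1,S_2)$. Put $\Phi_0=\epsilon\sum_k\gamma_kF_k$. We obtain a tuple in $\mathcal C$ with $R_1=0$ and

$$
\begin{aligned}
2R_0&=I(U;\mathbf Y_2)=\frac{2\ell}{1+\lambda}+\sum_k\gamma_k\mu_k^2,\\
2R_2&=I(\mathbf X;\mathbf Y_1|U)=2(C^\circ-\Phi_0+2\epsilon)-\sum_k\gamma_k(\mu_k-\epsilon F_k)^2,\\
2R_{2e}&=I(\mathbf X;\mathbf Y_1|V)-I(\mathbf X;\mathbf Y_3|V)=2\Phi_0-\sum_k\gamma_k\big[(\nu_k+\epsilon F_k)^2-\nu_k^2\big].
\end{aligned}
$$

Here $R_{2e}\ge0$ by Lemma 1(b), and $R_{2e}\le R_2$ because $V$ refines $U$. Since

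$$
\mu_k^2-(\mu_k-\epsilon F_k)^2-(\nu_k+\epsilon F_k)^2+\nu_k^2=2\epsilon^2F_k(F_k-2),
$$

we get

$$
(1+\lambda)R_0+R_2+R_{2e}\ge\ell+C^\circ+2\epsilon+\epsilon^2\sum_k\gamma_kF_k(F_k-2).
$$

By (20), this violates (21). The proof of Theorem 3 is complete. ∎

## VII. Conclusion

The rate-equivocation region of the discrete memoryless 3-receiver BC with 3 degraded message sets has been found for all channels with one degraded pair of receivers and a second, less noisy pair. Among all hypotheses built from degraded and less noisy relations, we have identified exactly those that make the superposition region $\mathcal R$ optimal. The answers for the rate-equivocation region and for perfect secrecy differ only at the single hypothesis $Y_3\succeq Y_2$.

The negative results concern $\mathcal R$ and the earlier bounds discussed in Section III. They do not exclude a different characterization for the remaining classes, whose regions are not determined here.
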